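\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cv}{\mathcal{C}}
\newcommand{\Lb}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Conf}{\mathrm{Conf}}

\begin{document}

\begin{center}
{\Large\bf Vocabulary aggregation without a dictionary}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} Each of $n\ge2$ agents divides a cube into at most $k\ge2$ words, and no dictionary matches the words of different agents. We determine when a continuous, anonymous and unanimous rule can aggregate these unlabeled partitions into one of the same kind, assuming neither separability nor independence. For convex words, a rule exists exactly when the cube is an interval and $k$ is odd. For arbitrary measurable words, it exists exactly when $k=2$ and $n$ is odd. In both cases, one extra collective word always suffices. The obstruction persists for partitions of $N$ objects. For fixed $k\ge3$ and $n$, under any anonymous and unanimous rule with at most $k$ collective words, some reclassification of one object by one agent moves $\Omega(N)$ objects in the outcome. With $k+1$ collective words, there is such a rule that never moves more than $2k+8$.
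}

\section{Introduction}

Languages divide the space of colors in different ways, and a color term from one language may have no counterpart in another. Two clustering algorithms run on the same data return classes whose names mean nothing. In such cases we see which distinctions each agent draws, but we have no \emph{dictionary} that matches the words of one agent with those of another.

\citet{ly26} model a vocabulary as a partition and ask how to merge individual vocabularies into a collective one. Their agents may use different numbers of words, but every word is an interval and takes its name from a common ordered list. This dictionary says which endpoints are to be compared. Among consistent rules that treat each endpoint separately, they characterize order statistics by unanimity, anonymity, continuity and ordinal invariance.

We ask whether vocabularies can be aggregated at all when the dictionary is missing, on a line or in a space of several dimensions. We keep only unanimity, anonymity and continuity. With $n\ge2$ agents who use at most $k\ge2$ words, a rule exists in exactly the following cases.
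\begin{center}
\begin{tabular}{lcc}
\hline
 & \multicolumn{2}{c}{Collective words allowed}\\
Shape of all words & $k$ & $k+1$ or more\\
\hline
intervals on a line & $k$ odd & always\\
convex sets, in dimension $\ge2$ & never & always\\
measurable sets & $k=2$ and $n$ odd & always\\
\hline
\end{tabular}
\end{center}
The second row concerns the convex categories of \citet{gar00}. The third is the general problem of finding a consensus among partitions.

The classical impossibility theorems for that problem rest on an independence axiom. \citet{mir75} and \citet{fr86} obtain oligarchies when each pair of objects is decided separately. \citet{mm16} obtain dictatorships when each object is classified separately, and \citet{fil26} gives quantitative versions of both results. These theorems are silent about rules that look at whole partitions, such as the mean partitions of consensus clustering \citep{jai16}. Our results cover all such rules.

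Our axioms are those of \citet{chi80}. On a connected finite polyhedron, they are compatible if and only if the polyhedron is contractible \citep{ch83,wei04}. This criterion and the known topology of dunce hats \citep{ams93} settle the case of $k$ intervals. Our main contribution is Theorem~\ref{leader}, which treats $k\ge3$ in dimension at least two, for words of any shape and for rules that may have small jumps. Its proof borrows the use of configuration spaces from work on convex equipartitions \citep{kha14,bz14}. The idea of locating a decisive agent topologically is due to \citet{chi82} and \citet{bar93}, who assume Pareto conditions.

Section~\ref{setup} describes the model. Section~\ref{convex} studies convex words. Section~\ref{general} lifts the restriction on shapes and gives an explicit rule that uses one extra word. Section~\ref{finite} turns to partitions of a finite set. The cohomological arguments are in the appendix.

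\section{Setup}\label{setup}

\subsection{An example}

\begin{example}\label{ex}
Three examiners each split the scores in $(0,1)$ into two unnamed groups. Their thresholds are $\delta$, $0.3$ and $0.7$, where $\delta$ is tiny. The median threshold is $0.3$. Now the first examiner moves her threshold to $1-\delta$. Her vocabulary hardly changes, because she still puts almost all scores in one group. Yet the median jumps to $0.7$.
\end{example}

With a dictionary, the first examiner would have gone from passing nearly everyone to failing nearly everyone. Without it, the thresholds $0$ and $1$ describe the same one-word vocabulary, so that the possible reports form a circle. We shall see that no anonymous and unanimous rule with at most two intervals avoids a jump. If the examiners and the committee may all use three intervals, some rule does. If they may all use four, none does.

\subsection{The model}

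Let $X=(0,1)^d$, with Lebesgue measure $\mu$. We call $\mu(A)$ the \emph{size} of $A$ and identify sets that differ by a null set. A \emph{labeled vocabulary} is a list $A=(A_1,\dots,A_k)$ of measurable sets, possibly empty, that partition $X$. The nonempty sets are its \emph{words}. The distance $\rho(A,B)=1-\sum_a\mu(A_a\cap B_a)$ is the size of the set on which two labelings disagree.

A \emph{vocabulary} is a labeled vocabulary up to a permutation of the labels. The distance $\rho$ between two vocabularies is the least distance between their labelings; that is, the least mass that must be reassigned to turn one into the other. It is unaffected by adding unused labels. Let $\V_k$ be the metric space of vocabularies with at most $k$ words. Let $\Cv_k\subseteq\V_k$ consist of those whose words are convex, and let $\Lb_k$ be the labeled version of $\Cv_k$.

An \emph{aggregation rule} is a map $f:\mathcal D^n\to\mathcal D'$, where $\mathcal D\subseteq\mathcal D'$ are the vocabularies available to the agents and to the collective.

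\subsection{Axioms}

Our unanimity condition binds only when the agents agree on everything.

\smallskip\noindent
\textbf{Unanimity.} $f(V,\dots,V)=V$ for every $V\in\mathcal D$.

\smallskip\noindent
\textbf{Anonymity.} Permuting the $n$ reports leaves the outcome unchanged.

\smallskip\noindent
\textbf{Continuity.} The map $f$ is continuous for the distance $\rho$.

\smallskip
A rule with these three properties is \emph{admissible}. Any two of them are easy to satisfy: take a dictatorship, a constant rule, or the rule that returns the common report if there is one and the one-word vocabulary otherwise.

We also use a weak form of continuity that tolerates small jumps, in the spirit of \citet{ds81}. It makes sense for any map from a topological space into $\V_k$.

\smallskip\noindent
\textbf{$\eps$-Continuity.} Each point of the domain has a neighborhood whose image has diameter less than $\eps$.

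\section{Convex vocabularies}\label{convex}

We first record that convex vocabularies form a well-behaved space. The description by hyperplanes is taken from \citet{lz18}.

\begin{lemma}\label{poly}
The spaces $\Lb_k$ and $\Cv_k$ are homeomorphic to connected finite polyhedra.
\end{lemma}

\begin{proof}
Consider families $(h_{ab})_{a\ne b}$ of affine functions with coefficient vectors of norm one and $h_{ba}=-h_{ab}$. The sets $A_a=\{x\in X: h_{ab}(x)>0\text{ for all }b\ne a\}$ are open, convex and disjoint, and their indicators vary continuously in $L^1$. Let $H$ be the set of families for which their closures cover $X$. This set is semialgebraic by the Tarski--Seidenberg theorem. It is compact because covering is equivalent to $\sum_a\mu(A_a)=1$.

The continuous map $H\to\Lb_k$ is onto: separate any two words by a hyperplane, and take $h_{ab}=1$ when label $a$ is used and label $b$ is not. Yielding the same labeled vocabulary, or the same vocabulary, is a closed semialgebraic equivalence relation on $H$. The quotient of a compact semialgebraic set by such a relation is semialgebraic \citep{bru87}, and compact semialgebraic sets are finite polyhedra \citep[Chapter~9]{bcr98}.

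Magnifying a vocabulary about an interior point of one word, and restricting it to $X$, gives a path to a one-word vocabulary. Moving a hyperplane across $X$ connects one-word vocabularies with different labels.
\end{proof}

\subsection{Main result}

\begin{thm}\label{mainconvex}
Let $n\ge2$ and $\ell\ge k\ge2$. There is an admissible rule $\Cv_k^n\to\Cv_\ell$ if and only if either $\ell>k$, or $d=1$ and $k$ is odd.
\end{thm}

\begin{proof}
We use two standard arguments, from \citet{ch83} and \citet{eck54} respectively.

First, a rule exists if the inclusion $\Cv_k\to\Cv_\ell$ is homotopic to a constant. Indeed, the unanimous profiles form a closed copy of $\Cv_k$ in the compact metrizable space $\Cv_k^n/S_n$. A constant map on this copy extends to the whole space. Since $\Cv_\ell$ is a polyhedron, Borsuk's homotopy extension theorem extends the inclusion too.

Second, no rule $\Cv_k^n\to\Cv_k$ is admissible if some homotopy group of $\Cv_k$ is $\ZZ$. By anonymity, the induced homomorphism $\ZZ^n\to\ZZ$ would have $n$ equal coefficients, and by unanimity they would sum to one.

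Suppose $\ell>k$. For $t\in[0,1]$, intersect every word with $\{x_1>t\}$ and add the convex word $X\cap\{x_1\le t\}$. This deforms the inclusion to a constant, so a rule exists. From now on, let $\ell=k$.

Suppose $d=1$. A vocabulary is the list of the positive lengths of its words, read from left to right. Those with $q+1$ words form an open $q$-simplex, and each facet of this simplex is identified with the $(q-1)$-simplex by deleting a zero length. Thus $\Cv_k$ has one cell in each dimension $0,\dots,k-1$; it is the dunce hat of \citet{ams93}. The boundary of the $q$-cell is $\sum_{j=0}^q(-1)^j$ times the $(q-1)$-cell. Hence the reduced integral homology vanishes for odd $k$, and is a single $\ZZ$ in degree $k-1$ for even $k$. The space $\Cv_2$ is a circle $\gamma$. For $k\ge3$, the $2$-cell is attached along $\gamma\gamma\gamma^{-1}$, so $\Cv_k$ is simply connected. By the theorems of Hurewicz and Whitehead, $\Cv_k$ is contractible for odd $k$, and $\pi_{k-1}(\Cv_k)=\ZZ$ for even $k$.

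Suppose $d\ge2$ and $k=2$. A labeled convex vocabulary with two words is determined by the oriented normal to their boundary and the size of the first word. Adding the sizes $0$ and $1$ shows that $\Lb_2$ is the suspension of a $(d-1)$-sphere. So $\Cv_2$ is doubly covered by a $d$-sphere, and $\pi_d(\Cv_2)=\ZZ$.

The remaining case, $d\ge2$ and $k\ge3$, follows from Theorem~\ref{leader} below.
\end{proof}

\subsection{Labeled words}

When shapes are unrestricted, a dictionary solves the problem: give each point the smallest label that any agent gives it. For convex words, common names are not enough. Here the three axioms are read on labeled vocabularies.

\begin{prop}
For $d\ge1$ and $n,k\ge2$, no rule $\Lb_k^n\to\Lb_k$ is admissible.
\end{prop}

\begin{proof}
A connected finite polyhedron with an admissible rule for some $n\ge2$ is contractible \citep[Theorem~1.1]{wei04}. By Lefschetz's theorem, each of its continuous self-maps then has a fixed point. A cyclic shift of the labels has none.
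\end{proof}

For $d=1$, the space $\Lb_k$ lets the labels appear in any order. By prescribing their order, \citet{ly26} restrict it to a simplex.

\section{Unrestricted vocabularies}\label{general}

\subsection{Leaders}

The next theorem asks little of the rule. It only has to handle convex reports, it may return words of any shape, and it may have small jumps. Given a rule $f$ and a map $\pi:\{1,\dots,n\}\to\{1,\dots,n'\}$, let
$$f^\pi(V_1,\dots,V_{n'})=f(V_{\pi(1)},\dots,V_{\pi(n)}).$$
This operation renames agents, or merges them into blocs that report alike.

\begin{thm}\label{leader}
Let $d\ge2$, $k\ge3$ and $\eps=1/(4k)$. To every unanimous and $\eps$-continuous rule $f:\Cv_k^n\to\V_k$, with $n\ge1$, one can assign an agent $i^*(f)$, called its leader, so that:
\begin{enumerate}
\item[(a)] $i^*(f^\pi)=\pi(i^*(f))$ for every $\pi$;
\item[(b)] whatever the others report, the leader has a report for which the outcome has $k$ words, each of size within $\eps$ of $1/k$. If $f$ is continuous, all sizes can be made equal to $1/k$.
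\end{enumerate}
In particular, every permutation of the agents that leaves $f$ unchanged fixes the leader, and $f$ is not anonymous if $n\ge2$.
\end{thm}

The proof is in Appendices~\ref{A1}--\ref{A4}. By restriction, the theorem rules out admissible rules on every class of vocabularies between $\Cv_k$ and $\V_k$, such as those with connected words.

The leader can impose $k$ words even when everyone else reports the one-word vocabulary. She need not be a dictator. For instance, magnifying $V_1$ about the center of $X$ by the factor $1+\rho(V_1,V_2)$ defines a continuous and unanimous rule.

The proof runs as follows. Any family of vocabularies carries cohomology classes that record how its words are permuted along the set where they have equal sizes. We construct a family of convex vocabularies on which two such classes are nonzero, and let each agent report from this family. By unanimity, each class is a sum of contributions from the agents. Contributions from two different agents would make a certain product nonzero, whereas this product must vanish when the outcome has at most $k$ words.

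\subsection{One extra word}

Given a profile of $n\ge2$ vocabularies in $\V_k$, label each of them arbitrarily. A \emph{cell} is an intersection $A^1_{a_1}\cap\dots\cap A^n_{a_n}$, with one set from each agent. There are $k^n$ cells, counting empty ones.

\begin{description}
\item[Residual rule:] let $\kappa$ be the $(k+1)$-th largest of the cell sizes. Each cell $C$ with $\mu(C)>\kappa$ contributes the word $\widehat C=C\cap\{x_1\le t\}$, where $t$ is chosen so that $\mu(\widehat C)=\mu(C)-\kappa$. All remaining points form one residual word.
\end{description}

Put $\widehat C=\emptyset$ for the other cells. Subtracting the $(k+1)$-th largest count is the device by which \citet{aga13} merge Misra--Gries frequency summaries.

\begin{thm}\label{maingeneral}
Let $d\ge1$, $n\ge2$ and $\ell\ge k\ge2$. There is an admissible rule $\V_k^n\to\V_\ell$ if and only if either $\ell>k$, or $k=2$ and $n$ is odd.
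\end{thm}

\begin{proof}
The residual rule returns at most $k+1$ words, and depends neither on the labels nor on the order of the agents. At a unanimous profile $\kappa=0$, so the rule is unanimous. For continuity, let $C$ and $D$ be corresponding cells of two labeled profiles, with cuts $t\le t'$. Then $\widehat C\triangle\widehat D$ lies in the union of $C\triangle D$ and $D\cap\{t<x_1\le t'\}$. The latter set has size at most $\mu(\widehat D)-\mu(\widehat C)+\mu(C\triangle D)$. Therefore
\begin{equation}\label{trim}
\mu(\widehat C\triangle\widehat D)\le2\mu(C\triangle D)+|\mu(\widehat C)-\mu(\widehat D)|.
\end{equation}
The cells and $\kappa$ vary continuously with the labeled profile, so the rule is continuous.

Let $k=2$ and let $n$ be odd. If agent $i$ reports $\{A^i,X\setminus A^i\}$, return the set $A^1\triangle\cdots\triangle A^n$ and its complement. Complementing any $A^i$ only exchanges these two sets, and the rule is admissible.

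For necessity, let $\ell=k$. Cubes of different dimensions are isomorphic as measure spaces, so we may take $d=2$. Theorem~\ref{leader} covers $k\ge3$, and Lemma~\ref{even} in the appendix covers $k=2$ with $n$ even.
\end{proof}

Together, the two theorems give the size of the unavoidable jump up to a factor of eight.

\begin{prop}
Let $k\ge3$ and $n\ge2$. No anonymous and unanimous rule $\V_k^n\to\V_k$ is $1/(4k)$-continuous. Some such rule is $\eps$-continuous for every $\eps>2/(k+1)$.
\end{prop}

\begin{proof}
The first claim follows from Theorem~\ref{leader} as above. For the second, apply the residual rule. If it returns $k+1$ words, merge a smallest word into another, with choices that depend only on that outcome. The resulting rule stays within $1/(k+1)$ of a continuous map.
\end{proof}

\section{Vocabularies over exemplars}\label{finite}

Suppose now that the agents classify $N$ exemplars, as in consensus clustering. Let $\E_k$ be the set of partitions of the exemplars into at most $k$ unnamed classes. The distance between two partitions is the least number of exemplars that must be reassigned to turn one into the other.

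Two profiles are \emph{adjacent} if they differ only for one agent, whose two reports are at distance one. The \emph{sensitivity} of a rule is the largest distance between its outcomes at adjacent profiles.

\begin{thm}\label{discrete}
For each $k\ge3$ there is $N_0$ such that, for all $N\ge N_0$ and $n\ge2$:
\begin{enumerate}
\item[(a)] every anonymous and unanimous rule $\E_k^n\to\E_k$ has sensitivity at least $N/(4nk^3)$;
\item[(b)] some anonymous and unanimous rule $\E_k^n\to\E_{k+1}$ has sensitivity at most $2k+8$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) is proved in Appendix~\ref{A5}. For (b), order the exemplars and use the residual rule with counting measure. Between adjacent profiles, two cells change by one exemplar and $\kappa$ changes by at most one. By \eqref{trim}, the set $\widehat C$ changes by at most four exemplars for each of these two cells, and by at most one for any other cell. At most $2k$ cells have $\widehat C\ne\emptyset$ in at least one of the two profiles. Match words that come from corresponding cells, and match the residual words. At most $2k+8$ exemplars are reassigned.
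\end{proof}

\appendix
\section{Appendix}

Throughout, $k\ge2$ and $\eps=1/(4k)$. Fix a prime $p$ dividing $k$ and write $k=pr$. Cohomology has coefficients in $\FF=\ZZ/p$ unless we indicate the sign representation $\FF^\pm$ of a symmetric group.

\subsection{An invariant for families of vocabularies}\label{A1}

The group $S_k$ permutes the coordinates of $W=\{w\in\RR^k:\sum_aw_a=0\}$. Let $\xi$ be the associated vector bundle over the classifying space $BS_k$. It has a Thom class $U$ and an Euler class $e$, both of degree $k-1$ with coefficients in $\FF^\pm$. Put $R=H^*(\xi,\xi\setminus0)$. The Thom isomorphism $H^*(S_k;\FF^\pm)\to R$ is $c\mapsto cU$, and
\begin{equation}\label{thom}
(cU)(c'U)=\pm\,cc'e\,U.
\end{equation}

For a labeled vocabulary, let $\sigma(A)=(\mu(A_a)-1/k)_a\in W$. In the maximum norm, $\|\sigma(A)-\sigma(B)\|\le\rho(A,B)$. The \emph{imbalance} $s=\|\sigma\|$ does not depend on the labels, and is a $1$-Lipschitz function on $\V_k$.

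\begin{lemma}\label{theta}
To each $\eps$-continuous map $g:Z\to\V_k$ on a compact metric space, one can attach a linear map $\Theta_g:R\to H^*(Z)$ that preserves degrees, cup products and Steenrod operations, so that:
\begin{enumerate}
\item[(a)] $\Theta_{g\circ h}=h^*\Theta_g$ for every continuous map $h:Z'\to Z$ of compact metric spaces;
\item[(b)] $\Theta_g=0$ if $s\circ g\ge\eps$ everywhere, or if $g$ is continuous and $s\circ g>0$ everywhere;
\item[(c)] if $g$ is continuous and $\rho(g(z),g'(z))\le\eps/3$ for all $z$, then $g'$ is $\eps$-continuous and $\Theta_{g'}=\Theta_g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be the closure of $\{s\circ g<\eps\}$ and let $O$ be the interior of $\{s\circ g<2\eps\}$. By $\eps$-continuity, $K\subseteq O$. For $z\in O$, the vocabulary $g(z)$ has $k$ words of size greater than $1/k-2\eps=2\eps$. Its distinct labelings are therefore more than $4\eps$ apart.

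Let $P$ be the set of pairs $(z,A)$ where $z\in O$ and $A$ is a labeling of $g(z)$. Consider an open subset of $O$ whose image has diameter less than $\eps$. For $z,z'$ in this subset, each labeling of $g(z)$ is at distance less than $\eps$ from exactly one labeling of $g(z')$. These matchings are transitive, since matching directly or through a third point gives labelings less than $3\eps$ apart. They provide compatible local trivializations, which make $P\to O$ a principal $S_k$-bundle.

On each trivializing set, freeze $\sigma$ at one point. Gluing these maps by a partition of unity gives a continuous equivariant map $\tau:P\to W$ with $\|\tau-\sigma\|<\eps$ at every point. It has no zeros over $O\setminus K$. Together with a classifying map for $P$, it defines a map of pairs $(O,O\setminus K)\to(\xi,\xi\setminus0)$. Let $\Theta_g$ be the composite
$$R\longrightarrow H^*(O,O\setminus K)\cong H^*(Z,Z\setminus K)\longrightarrow H^*(Z),$$
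where the isomorphism is excision. Each step preserves degrees, products and Steenrod operations.

Any two choices of $\tau$ are joined by a segment of valid choices, and classifying maps are unique up to homotopy. So $\Theta_g$ is well defined. It is also unchanged if we use a closed set $K_1$ and an open set $O_1$ with $K\subseteq K_1\subseteq O_1\subseteq O$. The sets $h^{-1}(K)$ and $h^{-1}(O)$ are such a pair for $g\circ h$, and $P$ and $\tau$ pull back to valid choices there. This proves (a).

In the first case of (b), $K$ is empty. In the second, we may take $\tau=\sigma$, which has no zeros. For (c), consider the map on $Z\times[0,1]$ that equals $g$ for $t<1/2$ and $g'$ otherwise. It is $\eps$-continuous. The inclusions of the two ends are homotopic, so (a) applies.
\end{proof}

\subsection{Two cohomology classes}\label{A2}

Split $\{1,\dots,k\}$ into $r$ consecutive blocks of size $p$, and let $G=(\ZZ/p)^r$ rotate each block. The module $\FF^\pm$ is trivial on $G$. For odd $p$, let $\mathcal P^1$ be the first Steenrod power, which has degree $2p-2$.

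\begin{lemma}\label{classes}
There are nonzero classes $u\in H^{p-2}(\ZZ/p)$ and $v\in H^{p-1}(\ZZ/p)$, and homogeneous classes $a,b\in H^*(S_k;\FF^\pm)$, such that
$$a|_G=u\times\dots\times u,\qquad b|_G=\sum_{j=1}^r\pm\,u\times\dots\times v\times\dots\times u,$$
with $v$ in position $j$. Moreover, $\alpha=aU$ and $\beta=bU$ satisfy:
\begin{enumerate}
\item[(a)] $\alpha\beta=0$ if $r\ge2$;
\item[(b)] $\mathcal P^1\beta=c\beta^2$ for some $c\ne0$ in $\FF$, if $r=1$ and $p$ is odd.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the transfer and its double coset formula \citep{eve91}. For a subgroup $H\subseteq S_k$, the formula writes $(\mathrm{tr}_H^{S_k}x)|_G$ as a sum over the $G$-orbits in $S_k/H$, each term being a transfer from a stabilizer. A proper subgroup of $G$ is a direct factor, so restriction to it is onto. Restriction followed by transfer is multiplication by the index, which is zero in $\FF$. Hence \emph{only the fixed points of $G$ contribute}. We write $a_r,b_r$ for the classes to be constructed.

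Let $r=1$. If $p=2$, take $a_1=1$ and $b_1=e$. If $p$ is odd, let $y$ generate $H^2(\ZZ/p)$. As a representation of $\ZZ/p$, the space $W$ is a sum of $(p-1)/2$ nontrivial complex characters. So $b_1=e$ restricts to $v=\lambda y^{(p-1)/2}$ with $\lambda\ne0$. Let $u$ generate $H^{p-2}(\ZZ/p)$. Modulo $\ZZ/p$, the normalizer of $\ZZ/p$ in $S_p$ is generated by multiplication by a primitive root $\zeta$. This permutation is odd, and acts on the untwisted group $H^{p-2}(\ZZ/p)$ by $\zeta^{(p-1)/2}=-1$. It therefore fixes $u$ when the coefficients are $\FF^\pm$. Thus $\mathrm{tr}\,u$ restricts to $(p-1)u$, and we take $a_1=-\mathrm{tr}\,u$.

To prove (b), restrict from $R$ to the zero section over $B(\ZZ/p)$. This map is injective, because the index of $\ZZ/p$ is prime to $p$ and $v$ is not a zero divisor. It sends $\beta$ to $\lambda^2y^{p-1}$, and $\mathcal P^1y^{p-1}=-y^{2p-2}$.

Let $r\ge2$. The class $a_1\times\dots\times a_1$ extends to a class $\tilde a\in H^*(S_p\wr S_r;\FF^\pm)$. For $p=2$, take $\tilde a=1$. For odd $p$, take the $r$-th tensor power of a cocycle for $a_1$, as in the usual construction for wreath products \citep[Chapter~5]{eve91}. Since $a_1$ has odd degree, permuting the factors multiplies this cocycle by the sign of the permutation. Since the blocks have odd size, this is also the sign of the corresponding element of $S_k$, as required.

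Let $a_r$ be the transfer of $\tilde a$ to $S_k$. The cosets of $S_p\wr S_r$ correspond to the partitions of $\{1,\dots,k\}$ into sets of size $p$. Suppose that $G$ fixes such a partition. The rotation of one block moves only $p$ points, whereas permuting the parts nontrivially would move at least $p^2$. So it preserves each part, and the block is a part. The partition into blocks is thus the only fixed point, and $a_r|_G=u\times\dots\times u$.

Let $b_r$ be the transfer of $b_1\times a_{r-1}$ from $S_p\times S_{k-p}$. The cosets now correspond to the subsets of size $p$, and those fixed by $G$ are the $r$ blocks. This gives the formula for $b_r|_G$. Finally, $S_p\times S_{k-p}$ fixes a nonzero vector of $W$, so $e$ restricts to zero on this subgroup. The projection formula gives $b_re=0$, and (a) follows from \eqref{thom}.
\end{proof}

\subsection{Prototype vocabularies}\label{A3}

Let $\Conf_j$ be the space of ordered $j$-tuples of distinct points in the plane. We need three known facts.
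\begin{enumerate}
\item[(F1)] $\Conf_j/S_j$ has the homotopy type of a complex of dimension $j-1$; see \citet{bz14}.
\item[(F2)] $H_*(\Conf_j)$ is spanned by products of iterated Browder brackets in $x_1,\dots,x_j$, each variable occurring once. The group $S_j$ acts by renaming variables, and $[x_a,x_b]=[x_b,x_a]$; see \citet{coh76}.
\item[(F3)] The map $H^q(\ZZ/p)\to H^q(\Conf_p/(\ZZ/p))$ is injective for $q\le p-1$; see \citet[Theorem~6.1]{blz15}.
\end{enumerate}

Fix a closed disc $D$. Let $Q_j\subset D^j$ consist of the tuples whose points are at least $\eta$ apart. Choose $\eta>0$ so small that, for all $j\le p$, the inclusion $Q_j\to\Conf_j$ is a homotopy equivalence and every tuple in $Q_{j-1}$ extends to one in $Q_j$. The first property holds for small $\eta$ by semialgebraic triviality of the minimum distance function \citep[Chapter~9]{bcr98}.

Let $Y_j$ be the space of probability measures on $D$ supported on at most $j$ points, at least $\eta$ apart. Take $r$ disjoint translates of $D$, and let $J$ consist of all convex combinations of $r$ measures, one from each translate of $Y_p$. Thus $J$ is the join of $r$ copies of $Y_p$. It is also a quotient of $Q_p^r\times\Delta^{k-1}$, under the map $(z,m)\mapsto\sum_am_a\delta_{z_a}$. We use the weak topology. The moments of degree at most $2k$ embed these spaces as compact semialgebraic sets, so $J$ and the subspaces used below can be triangulated together.

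Assume $d\ge2$, and identify the plane with the first two coordinates of $\RR^d$. Regard the atoms $z_a$ as prototypes with weights $m_a$. Define $\phi:J\to\Cv_k$ by assigning each $x\in X$ to the atom that maximizes
\begin{equation}\label{score}
m_a\exp\langle z_a,x\rangle .
\end{equation}
The words are convex, as one sees by taking logarithms. For each $(z,m)$ the maximizer is unique for almost every $x$. By dominated convergence, the labeled vocabulary depends continuously on $(z,m)$. Hence $\phi$ is continuous.

\begin{lemma}\label{family}
The space $J$ is connected, and:
\begin{enumerate}
\item[(a)] $\Theta_\phi(\alpha)\ne0$ and $\Theta_\phi(\beta)\ne0$;
\item[(b)] if $k\ge3$, any product of two classes of positive degree in $H^*(J)$ is zero;
\item[(c)] if $r=1$, then $H^q(J)=0$ for $q>2p-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $Y_j$ arises from $Y_{j-1}$ by attaching the disc bundle $(Q_j\times\Delta^{j-1})/S_j$ along its boundary. So
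$$H^q(Y_j,Y_{j-1})\cong H^{q-j+1}(Q_j/S_j;\FF^\pm).$$
For $2\le j<p$, the order of $S_j$ is invertible in $\FF$, and this group is dual to the sign-isotypic part of $H_{q-j+1}(\Conf_j)$. Each spanning class in (F2) is fixed by a transposition: use the two variables in an innermost bracket, or any two variables if there is no bracket. So the sign-isotypic part is zero. Since $Y_1$ is a disc, $Y_{p-1}$ is $\FF$-acyclic.

Let $J^0\subset J$ consist of the measures with fewer than $k$ atoms. It is the union of the $r$ joins obtained by replacing one factor with $Y_{p-1}$. Every intersection of these joins is a join with an acyclic factor, and is therefore acyclic. By Mayer--Vietoris, $J^0$ is acyclic.

Put $B=(Q_p/S_p)^r$ and $T=(Q_p^r\times\Delta^{k-1})/S_p^r$. The coordinates $m_a-1/k$ identify $T$ with a disc bundle in the pullback of $\xi$ to $B$. The space $J$ arises from $J^0$ by attaching $T$ along $\partial T$. Hence
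\begin{equation}\label{cohJ}
\widetilde H^q(J)\cong H^q(J,J^0)\cong H^q(T,\partial T)\cong H^{q-k+1}(B;\FF^\pm).
\end{equation}
In particular $J$ is connected, and (c) follows from (F1).

We claim that \eqref{cohJ} takes $\Theta_\phi(cU)$ to the pullback of $c$ to $B$. Construct $\Theta_\phi$ with $\tau=\sigma$. The set $O$ is disjoint from $J^0$, and over $O$ the words correspond bijectively to the atoms. So $P$ is the bundle of orderings of the atoms. This bundle and the map $\sigma$ are defined over all of $T$, if we allow zero weights and empty words. By excision, the image of $\Theta_\phi(cU)$ in $H^*(T,\partial T)$ is the pullback of $cU$ along $\sigma$. If $m_a=0$, then the set labeled $a$ is empty, so $\sigma$ and the vector $(m_b-1/k)_b$ both have $a$-th coordinate $-1/k$. The linear homotopy between these two maps thus has no zeros on $\partial T$. Pulling back along the second map gives the Thom isomorphism, which proves the claim.

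Now pull $a$ and $b$ further back to $Q_p^r/G$. By Lemma~\ref{classes}, (F3) and the K\"unneth formula, both remain nonzero. This proves (a).

If $r\ge2$, then $J$ is a join of two nonempty polyhedra. It is covered by two open sets whose inclusions are null-homotopic, and (b) follows. If $r=1$ and $k\ge3$, then $p$ is odd and $H^0(B;\FF^\pm)=0$. As in \eqref{thom}, a product in $H^*(T,\partial T)$ corresponds to $\pm cc'e$ with $c,c'\in H^*(B;\FF^\pm)$ of positive degree. This class has degree greater than $p-1$, and vanishes by (F1).
\end{proof}

\subsection{Leaders}\label{A4}

Fix $\nu_0\in J$. Given an $\eps$-continuous map $g:J^n\to\V_k$ and a set $I$ of agents, let $g_I(\nu)$ be the value of $g$ when the coordinates in $I$ equal $\nu$ and the others equal $\nu_0$. Write $g_{\rm all}$ when $I$ contains every agent. For homogeneous $x\in R$, put $x_i=\Theta_{g_{\{i\}}}(x)$.

Every such $x$ has positive degree. By the K\"unneth formula and Lemma~\ref{theta}(a),
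\begin{equation}\label{kunneth}
\Theta_g(x)=\sum_i\mathrm{pr}_i^*x_i+\text{mixed terms},
\end{equation}
where a mixed term has positive degree in at least two factors. If $k\ge3$, Lemma~\ref{family}(b) then gives
\begin{equation}\label{sum}
\Theta_{g_I}(x)=\sum_{i\in I}x_i .
\end{equation}

\begin{lemma}\label{unique}
If $k\ge3$ and $\Theta_{g_{\rm all}}=\Theta_\phi$, then $\beta_i\ne0$ for exactly one agent $i$.
\end{lemma}

\begin{proof}
By \eqref{sum} and Lemma~\ref{family}(a), we have $\sum_i\alpha_i\ne0$ and $\sum_i\beta_i\ne0$. Take $i\ne j$, and restrict \eqref{kunneth} to the copy of $J\times J$ where all other coordinates equal $\nu_0$. By Lemma~\ref{family}(b), the product there of a mixed term with any class of positive degree is zero.

Suppose $r\ge2$. From $\alpha\beta=0$ we get
$$\alpha_i\times\beta_j\pm\beta_i\times\alpha_j=0.$$
The two terms have different bidegrees, because $\deg\beta=\deg\alpha+1$. So $\alpha_i\times\beta_j=0$. Choosing $i$ with $\alpha_i\ne0$, we find that $\beta_j=0$ for all $j\ne i$.

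Suppose $r=1$, so that $p$ is odd. By Lemma~\ref{family}(c), $\mathcal P^1$ vanishes on $H^*(J)$. By the Cartan formula, it vanishes on $H^*(J\times J)$. Lemma~\ref{classes}(b) now shows that the restriction of $\Theta_g(\beta)$ has square zero. As $\beta$ has even degree $2p-2$, this square is $2\beta_i\times\beta_j$. Again, at most one $\beta_i$ is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{leader}]
The map $g(\nu_1,\dots,\nu_n)=f(\phi(\nu_1),\dots,\phi(\nu_n))$ is $\eps$-continuous, and $g_{\rm all}=\phi$ by unanimity. Let $i^*(f)$ be the agent given by Lemma~\ref{unique}.

By \eqref{sum}, the class of agent $j$ under $f^\pi$ is $\sum_{\pi(i)=j}\beta_i$. It is nonzero exactly when $j=\pi(i^*(f))$. This proves (a).

For (b), fix the reports of the other agents, and let $h(\nu)$ be the outcome when the leader reports $\phi(\nu)$. By Lemma~\ref{poly}, each fixed report is joined to $\phi(\nu_0)$ by a path in $\Cv_k$. These paths give an $\eps$-continuous map on $J\times[0,1]$ whose ends are $h$ and $g_{\{i^*(f)\}}$. By Lemma~\ref{theta}(a), $\Theta_h(\beta)=\beta_{i^*(f)}\ne0$. By Lemma~\ref{theta}(b), $s(h(\nu))<\eps$ for some $\nu$. If $f$ is continuous, the same lemma gives a $\nu$ with $s(h(\nu))=0$.
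\end{proof}

\begin{lemma}\label{even}
If $d\ge2$ and $n$ is even, no rule $\Cv_2^n\to\V_2$ is admissible.
\end{lemma}

\begin{proof}
Suppose that $f$ is admissible, and define $g$ as above with $k=p=2$. The class $\alpha=U$ has degree one, so \eqref{kunneth} has no mixed terms. Unanimity gives $\Theta_\phi(\alpha)=\sum_i\alpha_i$. Anonymity makes the $\alpha_i$ equal, so their sum is zero. This contradicts Lemma~\ref{family}(a).
\end{proof}

\subsection{Exemplars}\label{A5}

\begin{proof}[Proof of Theorem~\ref{discrete}(a)]
Take $d=2$. Using $\lceil\sqrt N\rceil$ columns, divide $X$ into $N$ rectangles of area $1/N$ and diameter $O(N^{-1/2})$. Place one exemplar in each rectangle, with no three on a line. Replacing exemplars with their rectangles embeds $\E_k$ in $\V_k$ and divides distances by $N$.

For $\nu\in J$, let $\psi(\nu)\in\E_k$ assign each exemplar to an atom that maximizes \eqref{score}, breaking ties arbitrarily. Ties occur on at most $k(k-1)/2$ lines. The vocabularies $\psi(\nu)$ and $\phi(\nu)$ agree on every rectangle that misses these lines. So their distance is $O(k^2N^{-1/2})$, uniformly in $\nu$. Choose $N_0$, depending only on $k$, so that this distance is at most $\eps/3$ for $N\ge N_0$. Then $\Theta_\psi=\Theta_\phi$ by Lemma~\ref{theta}(c).

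At most $k(k-1)$ exemplars are tied at $\nu$. Because atoms are uniformly separated, a measure in $J$ close to $\nu$ has exactly one atom near each atom of $\nu$, with nearly the same weight, and its other atoms have weights near zero. Hence $\psi$ partitions the untied exemplars in the same way throughout some neighborhood of $\nu$. Any two of its values on that neighborhood differ by reassigning at most $k(k-1)$ exemplars.

Suppose that an anonymous and unanimous rule $f:\E_k^n\to\E_k$ has sensitivity less than $N/(4nk^3)$. Put $g(\nu_1,\dots,\nu_n)=f(\psi(\nu_1),\dots,\psi(\nu_n))$. On a product of neighborhoods as above, any two of the profiles that arise are linked by at most $nk(k-1)$ steps between adjacent profiles. Their outcomes are at distance at most $k(k-1)/(4k^3)<\eps$ in $\V_k$. So $g$ is $\eps$-continuous, and $g_{\rm all}=\psi$ by unanimity. By Lemma~\ref{unique}, exactly one $\beta_i$ is nonzero. But anonymity makes all the maps $g_{\{i\}}$ equal, which is a contradiction.
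\end{proof}

\end{document}
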